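# Sample Complexity of Weighted Nuclear Norm Minimization for Completing Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted nuclear norm minimization (WNNM) penalizes the $i$-th singular value by a weight $w_i$, and is nonconvex for the weights used in practice. We ask how many entries WNNM needs for exact matrix completion, as a function of its weights. For a fixed $\mu$-incoherent $n\times n$ matrix of rank $r$ with independently sampled entries, we prove that $O(\mu rn\log n)$ expected samples make the matrix, with high probability, the unique global minimizer for all non-descending weights with $w_{r+1}>0$ at once. This rate is optimal and does not involve the condition number. The same event gives recovery by every Schatten quasi-norm, the log-determinant penalty and rank minimization. For weights in arbitrary order we define a disorder index $\kappa$, and show that $O(\kappa^2\mu rn\log n)$ samples suffice. This bound, capped at $n^2$, is tight in the worst case up to one logarithm when $\mu\ge2$, $r\le n/4$, and either $\mu r$ is bounded or $w_{r+1}$ is the smallest of $w_{r+1},\dots,w_n$. The proofs rest on a uniform null space inequality for entry sampling and use no dual certificate.

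**Keywords** Low rank analysis · Weighted nuclear norm · Matrix completion · Majorization

## 1 Introduction

Many tasks in vision and learning require a low rank matrix $M$ to be recovered from a subset $\Omega$ of its entries. Call $X$ a *completion* if it agrees with $M$ on $\Omega$. Nuclear norm minimization (NNM) selects the completion with the smallest sum of singular values. Its theory is now essentially complete: order $\mu rn\log n$ random entries are necessary (Candès and Tao 2010) and sufficient (Hariri 2026; Yan et al. 2026).

Gu et al. (2017) proposed to treat the singular values $\sigma_1\ge\sigma_2\ge\cdots$ unequally. Their completion model, WNNM-MC, is

$$\min_X\ \|X\|_{w,*}=\sum_i w_i\sigma_i(X)\quad \text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(M),\tag{1}$$

where $w_i\ge0$ and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. They solved the associated proximal problem for weights in any order. With non-descending weights, they observed a larger success region than that of NNM. They gave no recovery guarantee.

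This leaves a basic question: *how does the number of entries needed by (1) depend on the weights?* The usual tools do not answer it. Dual certificates rely on convexity. Restricted isometry fails, because the null space of $\mathcal P_\Omega$ contains rank one matrices. Moreover, when the leading weights are small, a competing completion can be very large and very coherent at little cost.

We make three contributions. First, we prove an inequality for all matrices that vanish on a random $\Omega$. Second, we deduce that at the optimal sampling rate an incoherent $M$ minimizes every tail sum $\sum_{i\ge k}\sigma_i$ among its completions. It therefore solves (1) for all non-descending weights simultaneously. Third, we show that unordered weights multiply the sufficient rate by $\kappa^2$, for an explicit index $\kappa$, and that this quadratic dependence cannot be improved.

Section 2 reviews earlier work. Section 3 states the results, Sect. 4 discusses their limits, and Sect. 5 concludes. The proofs are in the Appendix.

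## 2 Related Work

Exact completion by NNM was established by Candès and Recht (2009) and sharpened by Candès and Tao (2010), Gross (2011) and Recht (2011). Under standard incoherence alone, Chen (2015) obtained $O(\mu rn\log^2n)$ samples, and Ding and Chen (2020) obtained $O(\mu r\log(\mu r)\,n\log n)$. Hariri (2026) and Yan et al. (2026) recently reached $O(\mu rn\log n)$. These two results are the closest to ours, and correspond to constant weights in Corollary 1. A nonconvex algorithm that is given the rank also attains this rate (arXiv:2612.47139).

Success of NNM or of a particular algorithm does not exclude a second completion of rank $r$. Balcan et al. (2018) announced uniqueness at the optimal rate among incoherent competitors. As Hariri (2026) reports, they later withdrew the claim. Corollary 2 proves uniqueness under independent sampling, with no incoherence assumption on the competitors.

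Guarantees for concave spectral penalties have been derived from null space or restricted isometry conditions (Oymak et al. 2011; Yue and So 2016; Foucart 2018), which entry sampling violates. The weighted nuclear norm analyzed by Chen et al. (2015) rescales rows and columns, and is a different, convex, object.

Our proofs borrow several ideas. Christiano (2014) used the strong concavity of $\log\det(I+Z)$ with respect to single entries to remove a logarithm from online matrix prediction. We combine this potential with sample compression (Littlestone and Warmuth 1986). The row-plus-column norm below comes from the theory of Schur multipliers (Davidson and Donsig 2007), and its dual is central in Chen (2015). Remark 1 is a matrix analogue of Kashin-type theorems for random sets of characters (Talagrand 1998). The scaling in Lemma 2 is a variant of that of Sinkhorn (1964).

## 3 Exact Recovery by Weighted Nuclear Norm Minimization

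Fix $M\in\mathbb R^{m\times n}$ of rank $r$, where $m\ge n>r\ge1$, and put $N=m+n$. Let $M=U\Sigma V^T$ be its compact SVD, and let $\theta$ be an upper bound on the squared norms of the rows of $U$ and $V$. For a $\mu$-incoherent matrix one may take $\theta=\mu r/n$.

Each entry belongs to $\Omega$ independently with probability $p\in(0,1]$. We write $P_U=UU^T$, $P_V=VV^T$ and $\mathcal P_\perp H=(I-P_U)H(I-P_V)$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

### 3.1 A Null Space Inequality for Entry Sampling

Define the row-plus-column norm

$$\|H\|_{rc}=\min_{H=R+Q}\ \sum_i\|R_{i\cdot}\|_2+\sum_j\|Q_{\cdot j}\|_2 .$$

Its dual norm $\|W\|_{\infty,2}$ is the largest Euclidean norm of a row or column of $W$. Let $\mathcal V$ be the disjoint union of the row indices $i$ and the column indices $j$.

**Lemma 1** *Fix vectors $g_v\in\mathbb R^r$, $v\in\mathcal V$, of norm at most one. With probability at least $1-N^{-3}$, every matrix of the form*

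$$H_{ij}=\langle a_i,g_j\rangle+\langle g_i,a_j\rangle+\langle f_i,f_j\rangle\tag{2}$$

*that vanishes on $\Omega$ satisfies*

$$\|H\|_{rc}\le C_0\sqrt{\frac{\log N}{p}}\ \sum_{v\in\mathcal V}\big(\|a_v\|_2+\|f_v\|_2^2\big).$$

*Here the $f_v$ may lie in any Euclidean space.*

Appendix 6.1 contains the proof. The first two terms of (2) represent the tangent space at $M$, which leads to the following theorem (Appendix 6.2).

**Theorem 1** *If $p\ge C\theta\log N$, then with probability at least $1-N^{-3}$,*

$$\|H\|_{rc}\le C_1\sqrt{\frac{\log N}{p}}\ \|\mathcal P_\perp H\|_*\qquad\text{whenever }\mathcal P_\Omega(H)=0.\tag{3}$$

*Remark 1* Taking $a_v=0$ in Lemma 1 gives $\|H\|_{rc}\le2C_0\sqrt{\log N/p}\,\|H\|_*$ on the null space. By duality, *every* matrix $W$ is then within operator norm distance $2C_0\sqrt{\log N/p}\,\|W\|_{\infty,2}$ of a matrix supported on $\Omega$, even if $W$ is chosen after $\Omega$.

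### 3.2 The Singular Values of an Arbitrary Completion

A perturbation argument based on (3) would only control completions near $M$. However, the null space of $\mathcal P_\Omega$ is invariant under scaling rows and columns, so a large perturbation can be scaled down to a small one. The next lemma, which is deterministic, accounts for the cost. Put $s_i(X)=\min\{\sigma_i(X),1\}$ and $\Phi(X)=\sum_is_i(X)$.

**Lemma 2** *For every $X$ there are positive diagonal matrices $D_1,D_2$ with the following property. If $H=D_1(X-M)D_2$ and $\beta=\sqrt\theta\,\|H\|_{rc}$, then*

$$\sum_i\big(s_i(M)-s_i(X)\big)_+\le6\beta,\qquad \Phi(X)-\Phi(M)\ge\|\mathcal P_\perp H\|_*-10\beta.\tag{4}$$

Together with Theorem 1, this yields our main result. Both proofs are given in Appendices 6.3 and 6.4.

**Theorem 2** *Let $0<\varepsilon\le1$ and $p\ge C\varepsilon^{-2}\theta\log N$. With probability at least $1-N^{-3}$, every completion $X\ne M$ satisfies*

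$$\sum_{i\ge k}\big(\sigma_i(M)-\sigma_i(X)\big)_+<\varepsilon\sum_{i>k}\big(\sigma_i(X)-\sigma_i(M)\big)_+,\qquad k=1,\dots,r.\tag{5}$$

Thus a completion can lower singular values of $M$ only by raising later ones at least $1/\varepsilon$ times as much. The case $k=r$ shows that $\sigma_{r+1}(X)>0$, and hence

$$\sum_{i\ge k}\sigma_i(X)>\sum_{i\ge k}\sigma_i(M),\qquad k=1,\dots,r+1.\tag{6}$$

### 3.3 Recovery for General Weights

Let $w\ge0$ with $w_{r+1}>0$. Define

$$\bar w=\min_{1\le q\le n-r}\frac{w_{r+1}+\dots+w_{r+q}}q,\qquad \tilde w=(w_1,\dots,w_r,\bar w,\dots,\bar w).\tag{7}$$

The *disorder index* $\kappa(w)$ is the least $\kappa\ge1$ such that $\tilde w_i\le\kappa\tilde w_j$ for all $i<j$, and is infinite if there is none. Non-descending weights have $\kappa(w)=1$, however steeply they grow.

**Corollary 1** *On the event of Theorem 2, $M$ is the unique global minimizer of (1) for every $w\ge0$ with $w_{r+1}>0$ and $\kappa(w)\le1/\varepsilon$. In particular, $p\ge C\theta\log N$ suffices simultaneously for all non-descending weights with $w_{r+1}>0$.*

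Because the event does not depend on $w$, the weights may be computed from the data. This covers every weight vector produced by the reweighting rule of Gu et al. (2017). It also covers truncated nuclear norms that omit at most $r$ singular values.

**Corollary 2** *On the same event, for every concave, non-decreasing and non-constant $f:[0,\infty)\to\mathbb R$, the matrix $M$ is the unique completion minimizing $\sum_if(\sigma_i(X))$.*

Examples are $f(x)=x^\alpha$ with $0<\alpha\le1$, $f(x)=\log(x+\gamma)$ with $\gamma>0$, and $f(x)=\mathbf 1_{x>0}$, which gives the rank. Both corollaries are proved in Appendix 6.5.

### 3.4 The Cost of Unordered Weights

Let $m=n$ and $\theta=\mu r/n\le1$. Suppose that $r\le n/4$ and $p\le\min\{1/2,\theta\log n/16\}$. Then every estimator fails on some $\mu$-incoherent rank $r$ matrix with probability at least $(1-e^{-\sqrt n/2})/2$ (Hariri 2026, Theorem D.1, following Candès and Tao 2010). The rate for non-descending weights is therefore optimal.

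Above this level, disorder in the weights causes failure. Define $\kappa'(w)$ like $\kappa(w)$, but with the minimum in (7) restricted to $q\le\lceil1/\theta\rceil$.

**Theorem 3** *Let $m=n$, $\mu\ge2$, $\theta=\mu r/n\le1$, and let $w\ge0$ with $w_{r+1}>0$. If*

$$\tfrac1{16}\,\theta\log n\le p\le c\min\{1,\kappa'(w)^2\theta\},$$

*then some $\mu$-incoherent $M$ of rank $r$ fails to minimize (1) with probability at least $1/2$.*

The proof is in Appendix 6.6. If $w_j\ge w_{r+1}$ for all $j>r$, then $\kappa'=\kappa$. In general $\kappa'\ge\kappa/(\mu r)$, because an average in (7) with $q>\lceil1/\theta\rceil$ is at least $1/(\theta n)$ times the one with $q=\lceil1/\theta\rceil$.

Consequently, for $\mu\ge2$ and $r\le n/4$, the worst-case sampling threshold of (1) is $\min\{1,\kappa(w)^2\mu r/n\}$ up to a factor $O(\log n)$ in two cases:

- for every $w$ with $w_{r+1}>0$, when $\mu r$ is bounded;
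- for every $\mu r$, when $0<w_{r+1}\le w_j$ for all $j>r$, with $w_1,\dots,w_r$ arbitrary.

## 4 Discussions

The results concern global minimizers and noiseless entries. They show that the model (1) has the right solution, but not that the ADMM iteration of Gu et al. (2017) finds it. Our constants are not optimized, so we do not quantify the constant-factor advantage over NNM seen in their experiments.

Two gaps remain for unordered weights. When $\kappa$ is unbounded, the upper and lower bounds can differ by $\log n$. When $\mu r$ is large and the weights decay far beyond position $r$, the indices $\kappa$ and $\kappa'$ can differ.

## 5 Conclusion

At the optimal sampling rate, a fixed incoherent matrix minimizes every tail sum of singular values among its completions, with high probability. One sample therefore serves all non-descending weights with $w_{r+1}>0$, as well as the usual concave penalties. Weights in any other order multiply the sufficient rate by the square of their disorder index.

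## 6 Appendix

### 6.1 Proof of Lemma 1

We describe $H$ at each accuracy by a short record, and then take a union bound over records. The records are built from two kinds of *object*, each with a compact convex domain, a finite set of linear *tests*, a *size* and a potential $\Psi$.

- A vector $z$ in the unit ball of $\mathbb R^r$. Its tests are inner products with some of the $g_v$, its size is $1$, and $\Psi(z)=1-\|z\|_2^2$.
- A positive semidefinite matrix $Z$ indexed by a set $S\subset\mathcal V$, with diagonal entries at most $1$. Its tests are the entries $Z_{ij}$ with $i$ a row index and $j$ a column index. Its size is $|S|$, and $\Psi(Z)=\log\det(I+Z)$.

In both cases the tests take values in $[-1,1]$, the potential is strictly concave, and $0\le\Psi\le\text{size}$. Moreover, every test $\lambda$ satisfies

$$\Psi\Big(\frac{z+z'}2\Big)\ge\frac{\Psi(z)+\Psi(z')}2+\frac{\lambda(z-z')^2}{32}.\tag{8}$$

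For vectors, the midpoint gap is $\|z-z'\|_2^2/4$. For matrices, put $B=I+Z$. The second derivative of $\Psi$ in a symmetric direction $E$ is $-\|B^{-1/2}EB^{-1/2}\|_F^2$, and

$$|E_{ij}|\le\sqrt{B_{ii}B_{jj}}\,\|B^{-1/2}EB^{-1/2}\|_F\le2\|B^{-1/2}EB^{-1/2}\|_F.$$

The second derivative is thus at most $-E_{ij}^2/4$, which gives (8).

**Step 1: encoding one object $z$.** Maintain a compact convex set containing $z$, initially the whole domain, and let $y$ be the maximizer of $\Psi$ on it. Proceed in stages $\ell=0,1,2,\dots$. In stage $\ell$, as long as some test $\lambda$ and sign $\xi$ satisfy $\xi\lambda(z-y)>2^{-\ell}$, do the following: record the *cut* $(\ell,\lambda,\xi)$, intersect the set with $\{z':\xi\lambda(z'-y)\ge2^{-\ell}\}$, and update $y$.

The midpoint of the old and new maximizers lies in the old set. By (8), each cut of stage $\ell$ therefore lowers $\Psi(y)$ by at least $4^{-\ell}/16$. Hence every stage ends. If $n_\ell$ is the number of cuts in stages $0,\dots,\ell$, summing a geometric series gives

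$$\sum_{\ell\ge0}4^{-\ell}n_\ell\le\tfrac43\cdot16\cdot\text{size}\le22\cdot\text{size}.\tag{9}$$

At the end of stage $\ell$, the point $y$ agrees with $z$ to within $2^{-\ell}$ on every test. It is determined by the domain and the first $n_\ell$ cuts.

**Step 2: the objects of $H$.** By homogeneity, assume $\sum_v(\|a_v\|_2+\|f_v\|_2^2)=N$. Let $k_v\ge0$ be the least integer with

$$\omega_v:=4^{k_v}\ge\|a_v\|_2+\|f_v\|_2^2.$$

Then $k_v\le N-1$ and $\sum_v\omega_v\le5N$. We form the following objects, each with a *level*.

- For each $v$, the vector $z_v=a_v/\omega_v$, tested against the $g_{v'}$ on the opposite side. Its level is $k_v$.
- For each $k\ge0$ with $S_k=\{v:k_v\ge k\}$ nonempty, the Gram matrix $Z^k$ of the vectors $f_v/\sqrt{\omega_v}$, $v\in S_k$. Its level is $k$.

These objects satisfy

$$\sum_{\text{objects}}4^{\text{level}}\cdot\text{size}\le\tfrac73\sum_v\omega_v,\tag{10}$$

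$$H_{ij}=\omega_i\langle z_i,g_j\rangle+\omega_j\langle g_i,z_j\rangle+\sqrt{\omega_i\omega_j}\,Z^{\min(k_i,k_j)}_{ij}.\tag{11}$$

**Step 3: the record at scale $t$.** Let $t\ge-N$ be an integer. In (11), replace each object of level $k\ge t$ by its approximation at the end of stage $k-t$, and each object of level $k<t$ by zero. Call the result $H^t$. In either case every test changes by at most $2^{t-k}$. With $\rho_{ij}=\sqrt{\max(\omega_i,\omega_j)}$, it follows that

$$|H^t_{ij}-H_{ij}|\le3\cdot2^t\rho_{ij}.$$

The set $\Gamma_t=\{(i,j):|H^t_{ij}|>3\cdot2^t\rho_{ij}\}$ therefore satisfies

$$\{(i,j):|H_{ij}|>6\cdot2^t\rho_{ij}\}\subset\Gamma_t\subset\{(i,j):H_{ij}\ne0\}.\tag{12}$$

The *record* at scale $t$ lists the pairs $(v,k_v)$ with $k_v\ge t$, followed by the cuts used for $H^t$, each labelled by its object. The record determines $H^t$. It also determines $\rho_{ij}$ wherever $H^t_{ij}\neq0$, since $\max(k_i,k_j)\ge t$ there. Thus $\Gamma_t$ is a fixed function of $t$ and the record. It is empty when the record is empty, as happens for $t\ge N$.

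By (9) and (10), the lengths $L_t$ of the records satisfy

$$\sum_t4^tL_t\le\Big(\tfrac43+22\cdot\tfrac73\Big)\sum_v\omega_v\le265N.\tag{13}$$

**Step 4: the union bound.** There are at most $2N$ object labels, $2N$ stages, $mn$ tests per object and two signs. Records are therefore words over an alphabet of at most $N^2+2N^4\le N^5$ symbols. There are at most $N^{5L+2}$ pairs consisting of a scale $-N\le t<N$ and a record of length $L$.

A fixed set $\Gamma$ misses $\Omega$ with probability at most $e^{-p|\Gamma|}$. Hence, outside an event of probability at most $\sum_{L\ge1}N^{5L+2-11L}\le N^{-3}$, every set that comes from a record of length $L$ and misses $\Omega$ has at most $11L\log N/p$ elements. We work outside this event.

**Step 5: summation.** If $H$ vanishes on $\Omega$, then (12) gives $|\Gamma_t|\le11L_t\log N/p$. Every $x\ge0$ satisfies

$$x^2\le144\Big(4^{-N}+\sum_{t\ge-N}4^t\,\mathbf 1\{x>6\cdot2^t\}\Big).$$

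Apply this to $x=|H_{ij}|/\rho_{ij}$ and use (12) and (13):

$$\sum_{i,j}\frac{H_{ij}^2}{\rho_{ij}^2}\le144\Big(1+\sum_t4^t|\Gamma_t|\Big)\le\frac{CN\log N}p.$$

Put the entry $H_{ij}$ into $R$ if $\omega_i\ge\omega_j$, and into $Q$ otherwise. By the Cauchy–Schwarz inequality,

$$\|H\|_{rc}^2\le\Big(\sum_v\omega_v\Big)\sum_{i,j}\frac{H_{ij}^2}{\rho_{ij}^2}\le\frac{5CN^2\log N}p.$$

Under our normalization, this is the claim. □

### 6.2 Proof of Theorem 1

Apply Lemma 1 with $g_i$ and $g_j$ equal to the rows of $U/\sqrt\theta$ and $V/\sqrt\theta$. Let $H$ vanish on $\Omega$, and let $H=R+Q$ attain $h=\|H\|_{rc}$. Expanding $R$ by rows and $Q$ by columns gives

$$\|P_UR\|_*+\|QP_V\|_*\le\sqrt\theta\,h.\tag{14}$$

Write $H=RP_V+P_UQ+E$, where

$$E=\mathcal P_\perp H+P_UR(I-P_V)+(I-P_U)QP_V.$$

By (14), $\|E\|_*\le\|\mathcal P_\perp H\|_*+\sqrt\theta h$. The SVD of $E$ provides vectors with $E_{ij}=\langle f_i,f_j\rangle$ and $\sum_v\|f_v\|_2^2=2\|E\|_*$.

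Thus (2) holds with $a_i=\sqrt\theta\,V^TR_{i\cdot}^T$ and $a_j=\sqrt\theta\,U^TQ_{\cdot j}$, and $\sum_v\|a_v\|_2\le\sqrt\theta h$. Lemma 1 yields

$$h\le C_0\sqrt{\log N/p}\,\big(2\|\mathcal P_\perp H\|_*+3\sqrt\theta\,h\big).$$

For $p\ge36C_0^2\theta\log N$, the last term contributes at most $h/2$. This proves (3) with $C_1=4C_0$. □

### 6.3 Proof of Lemma 2

We use two standard facts. Multiplication by a contraction does not increase any singular value. Also, $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$ (Mirsky 1960).

**Step 1: the scaling.** Minimize the coercive function

$$\sum_{i,j}(X-M)_{ij}^2\,e^{-x_i-x_j}+\theta\sum_vx_v$$

over $x\ge0$, and let $D_1,D_2$ have diagonal entries $e^{-x_i/2}$ and $e^{-x_j/2}$. By the optimality conditions, every row and column of $H$ has squared norm at most $\theta$, with equality whenever $x_v>0$.

Let $N_1$ and $N_2$ count the rows and the columns with $x_v>0$. Then

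$$\theta N_1,\ \theta N_2\le\|H\|_F^2\le\|H\|_{\infty,2}\|H\|_{rc}\le\beta.\tag{15}$$

Inequality (14) holds for any matrix, so also $\|P_UHP_V\|_*\le\beta$.

**Step 2: the singular values of $M'=D_1MD_2$.** Let $\bar\Sigma=\operatorname{diag}(s_1(M),\dots,s_r(M))$. The matrix $D_1U\bar\Sigma$ is a contraction, and is obtained from $D_1M$ by multiplying by a contraction. Hence

$$\Phi(D_1M)\ge\|D_1U\bar\Sigma\|_*\ge\operatorname{tr}(U^TD_1U\bar\Sigma)\ge\Phi(M)-\theta N_1.$$

Since $D_1M$ has the same row space as $M$, the argument can be repeated on the right. We obtain

$$s_i(M')\le s_i(M)\ \text{ for all } i,\qquad\Phi(M')\ge\Phi(M)-2\beta.\tag{16}$$

**Step 3: the singular spaces of $M'$.** The matrix $M'$ has rank $r$. Let $U'\Sigma'V'^T$ be its compact SVD. Since $(I-P_{U'})D_1U=0$,

$$\|P_U-P_{U'}\|_F^2=2\|(I-P_{U'})(I-D_1)U\|_F^2\le2\theta N_1\le2\beta,$$

and likewise for $V$. Now use $\|AB\|_*\le\|A\|_F\|B\|_F$ and (15). Replacing $(U,V)$ by $(U',V')$ changes each of $P_UHP_V$ and $\mathcal P_\perp H$ by at most $2\sqrt2\beta\le3\beta$ in nuclear norm.

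Write $H$ in blocks $H_{11},H_{12},H_{21},H_{22}$, in orthonormal bases extending $U'$ and $V'$. We have shown that

$$\|H_{11}\|_*\le4\beta,\qquad\|H_{22}\|_*\ge\|\mathcal P_\perp H\|_*-3\beta.\tag{17}$$

**Step 4: removing the condition number.** Let $S=\operatorname{diag}(s_1(M'),\dots,s_r(M'))$. The matrix $\Lambda=S\Sigma'^{-1}$ is a contraction. Multiplying the first block row of $D_1XD_2=M'+H$ by $\Lambda$ gives

$$Y=\begin{pmatrix}S+\Lambda H_{11}&\Lambda H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad\sigma_i(X)\ge\sigma_i(Y)\ \text{ for all } i.$$

For $i\le r$ we have $\sigma_i(Y)\ge\sigma_i(S+\Lambda H_{11})$. Mirsky's inequality and (17) give $\sum_i(s_i(M')-s_i(X))_+\le4\beta$. With (16), this proves the first inequality of (4).

Let $Y_0$ be $Y$ with the term $\Lambda H_{11}$ removed. Then $\Phi(X)\ge\Phi(Y_0)-4\beta$. Deleting off-diagonal blocks does not increase the nuclear norm, so $\|Y_0\|_*\ge\Phi(M')+\|H_{22}\|_*$.

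Let $(x_1,x_2)$ and $y=(y_1,y_2)$ be unit left and right singular vectors of $Y_0$ with singular value $\sigma$. Put $G=(H_{21}\ \ H_{22})$. Since $S$ is a contraction,

$$\begin{aligned}\sigma&=x_1^TSy_1+x_1^T\Lambda H_{12}y_2+x_2^TGy\\&\le1+\tfrac12\|H_{12}^T\Lambda x_1\|_2^2+\tfrac12\|Gy\|_2^2,\end{aligned}$$

where we applied $ab\le(a^2+b^2)/2$ to each term. Summing over the orthonormal singular vectors gives $\sum_i(\sigma_i(Y_0)-1)_+\le\|H\|_F^2/2\le\beta/2$. Therefore

$$\Phi(X)\ge\Phi(M')+\|H_{22}\|_*-4.5\beta\ge\Phi(M)+\|\mathcal P_\perp H\|_*-9.5\beta,$$

by (16) and (17). □

### 6.4 Proof of Theorem 2

Choose $C$ so large that Theorem 1 applies and $C_1\sqrt{\theta\log N/p}\le\varepsilon/20$. Work on the event (3), which depends on $M$ only through $U$ and $V$.

Fix a completion $X\neq M$ and $k\le r$. Rescale $X$ and $M$ together so that $\sigma_k(M)=1$. The matrix $H$ of Lemma 2 is nonzero and vanishes on $\Omega$. By (3), $\nu=\|\mathcal P_\perp H\|_*$ is positive and $\beta\le\varepsilon\nu/20$. Then (4) gives

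$$\sum_i\big(s_i(M)-s_i(X)\big)_+\le0.3\,\varepsilon\nu,\qquad\sum_i\big(s_i(X)-s_i(M)\big)_+\ge0.5\,\nu.$$

For $i\ge k$ we have $s_i(M)=\sigma_i(M)\le1$, so the first sum is at least the left side of (5). For $i\le k$ we have $s_i(M)=1$, so these indices contribute nothing to the second sum. That sum is therefore at most $\sum_{i>k}(\sigma_i(X)-\sigma_i(M))_+$, and (5) follows. □

### 6.5 Proofs of Corollaries 1 and 2

Let $X\ne M$ be a completion, and let $\delta_i^+$ and $\delta_i^-$ be the positive and negative parts of $\sigma_i(X)-\sigma_i(M)$.

Summation by parts and (7) give $\sum_{i>r}w_i\sigma_i(X)\ge\bar w\sum_{i>r}\sigma_i(X)$. Put $b_0=0$ and $b_i=\min_{j\ge i}\tilde w_j$. This sequence is non-descending, equals $\bar w>0$ for $i>r$, and satisfies $b_i\le\tilde w_i\le b_i/\varepsilon$. Hence

$$\|X\|_{w,*}-\|M\|_{w,*}\ge\sum_ib_i\Big(\delta_i^+-\frac{\delta_i^-}\varepsilon\Big)=\sum_{k=1}^{r+1}(b_k-b_{k-1})\sum_{i\ge k}\Big(\delta_i^+-\frac{\delta_i^-}\varepsilon\Big).$$

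Every inner sum is positive, by (5) for $k\le r$ and by (6) for $k=r+1$. The coefficients are nonnegative and add up to $\bar w$. This proves Corollary 1.

For Corollary 2, let $y=(\sigma_1(M),\dots,\sigma_r(M),\eta,0,\dots,0)$. By (6), for small $\eta>0$ every tail sum of $\sigma(X)$ is at least the corresponding tail sum of $y$. For vectors sorted in non-ascending order, this relation (weak supermajorization) implies $F(\sigma(X))\ge F(y)$ for every symmetric, concave, coordinatewise non-decreasing $F$ (Marshall et al. 2011, Chap. 3). Thus

$$\sum_if(\sigma_i(X))\ge\sum_if(\sigma_i(M))+f(\eta)-f(0).$$

Finally, $f(\eta)>f(0)$, because $f$ is concave, non-decreasing and non-constant. □

### 6.6 Proof of Theorem 3

For small $c$, the hypothesis forces $\kappa'=\kappa'(w)>1$ and $p\le1/8$. Put $b=\lceil1/\theta\rceil$, so that $b\le2/\theta\le n/r$. By the definition of $\kappa'$, there are $i<j\le r+1$ and $1\le q\le b$, with $q=1$ if $j\le r$, such that

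$$w_i>0,\qquad w_j+\dots+w_{j+q-1}=q\,w_i/\kappa'.$$

Here $1/\infty=0$.

Let $u_1,\dots,u_r$ be the normalized indicator vectors of disjoint blocks of $b$ indices, and put $M_0=\sum_{l<j}(j-l)u_lu_l^T$. Fix $q$ rows of the $i$-th diagonal block. Let $\Xi$ be the $q\times b$ indicator matrix of their observed entries in that block, and let $J$ be the all-ones matrix of the same size. Define $H$ to equal $\Xi-J$ on these entries and zero elsewhere. Then $\mathcal P_\Omega(H)=0$.

For a matrix with i.i.d. centered entries, the expected operator norm is at most a constant times the expected largest row or column norm (Seginer 2000). Each squared row or column norm of $\Xi-pJ$ is at most $p^2b$ plus the number of ones in that line of $\Xi$. The expected maximum of these counts is at most $\log(2b)+(e-1)pb$. This is $O(pb)$, since $pb\ge\log n/16$. By Markov's inequality, with probability at least $1/2$ both of the following hold:

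- $\|\Xi-pJ\|_{op}\le C_2\sqrt{pb}$;
- at most half of the entries of $\Xi$ are ones.

On this event, consider $M_0+\tau H$ for small $\tau>0$. Only the $i$-th block changes. Its leading singular value changes by

$$\tau u_i^THu_i+O(\tau^2)\le-\tau q/2+O(\tau^2).$$

The block has at most $q$ further nonzero singular values, each at most

$$\tau\|H(I-u_iu_i^T)\|_{op}\le\tau\|\Xi-pJ\|_{op}\le\tau C_2\sqrt{pb}.$$

They occupy positions among $j,\dots,j+q-1$ in the spectrum of $M_0+\tau H$. Therefore

$$\|M_0+\tau H\|_{w,*}-\|M_0\|_{w,*}\le\tau qw_i\Big(\frac{C_2\sqrt{pb}}{\kappa'}-\frac12\Big)+O(\tau^2).$$

Since $\sqrt{pb}/\kappa'\le\sqrt{2c}$, the right side is negative for small $c$ and $\tau$.

There are finitely many possible $\Xi$, so a single $\tau$ works for all those in the event. By continuity, the strict inequalities persist when $M_0$ is replaced by $M=M_0+\eta\sum_{l=j}^ru_lu_l^T$ with a small fixed $\eta>0$. This $M$ has rank $r$, and the rows of its singular frames have squared norm at most $1/b\le\theta$. On the event, its completion $M+\tau H$ has a smaller objective value. □

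## References

Balcan, M.-F., Liang, Y., Woodruff, D. P., & Zhang, H. (2018). Matrix completion and related problems via strong duality. In *ITCS*.

Candès, E. J., & Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9(6), 717–772.

Candès, E. J., & Tao, T. (2010). The power of convex relaxation: Near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56(5), 2053–2080.

Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5), 2909–2923.

Chen, Y., Bhojanapalli, S., Sanghavi, S., & Ward, R. (2015). Completing any low-rank matrix, provably. *Journal of Machine Learning Research*, 16, 2999–3034.

Christiano, P. (2014). Online local learning via semidefinite programming. In *STOC*.

Davidson, K. R., & Donsig, A. P. (2007). Norms of Schur multipliers. *Illinois Journal of Mathematics*, 51(3), 743–766.

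Ding, L., & Chen, Y. (2020). Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Transactions on Information Theory*, 66(11), 7274–7301.

Foucart, S. (2018). Concave Mirsky inequality and low-rank recovery. *SIAM Journal on Matrix Analysis and Applications*, 39(1), 99–103.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57(3), 1548–1566.

Gu, S., Xie, Q., Meng, D., Zuo, W., Feng, X., & Zhang, L. (2017). Weighted nuclear norm minimization and its applications to low level vision. *International Journal of Computer Vision*, 121, 183–208.

Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of majorization and its applications* (2nd ed.). Springer.

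Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11, 50–59.

*Optimal sampling and nonconvex recovery for matrix completion*. Preprint, arXiv:2612.47139.

Oymak, S., Mohan, K., Fazel, M., & Hassibi, B. (2011). A simplified approach to recovery conditions for low rank matrices. In *ISIT*.

Recht, B. (2011). A simpler approach to matrix completion. *Journal of Machine Learning Research*, 12, 3413–3430.

Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing*, 9(2), 149–166.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2), 876–879.

Talagrand, M. (1998). Selecting a proportion of characters. *Israel Journal of Mathematics*, 108, 173–191.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., & Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

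Yue, M.-C., & So, A. M.-C. (2016). A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 40(2), 396–416.
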